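# Deep neural networks for Gevrey Fourier integral operators: three channels and polylogarithmic depth suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a network built from small filters must be to represent a Fourier integral operator (FIO) on a grid of $N^d$ points. We consider FIOs with compactly supported kernel, Gevrey amplitude and Gevrey phase function, nondegenerate in Hörmander's sense, truncated at the frequency of the grid. The canonical relation is otherwise arbitrary. We prove that every such operator lies within $\varepsilon$, in operator norm, of a linear network with three complex channels and depth polynomial in $\log(N/\varepsilon)$. Each layer is a dilated two-tap convolution or a pointwise layer involving one fixed sinusoid. For Fourier multipliers with real Gevrey phase and amplitude, possibly with sharp semialgebraic cutoffs as in limited-angle tomography, two channels and convolutions alone suffice. After normalization, all these layers can be taken unitary. In contrast, for $d\ge2$, networks that reach long distances by downsampling need size at least proportional to $N$ to approximate the half-wave propagator to a small fixed accuracy, whatever their continuous nonlinearities.

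## 1 Introduction

Microlocal analysis describes many linear inverse problems through two classes of operators. Pseudodifferential operators ($\Psi$DOs) leave singularities where they are. Fourier integral operators (FIOs) transport them along a canonical relation [12]. The kernel of an FIO is an oscillatory integral
$$
K(x,y)=\int_{\mathbb R^q} a(x,y,\theta)\,e^{2\pi i\Phi(x,y,\theta)}\,d\theta . \tag{1.1}
$$
Examples are the Radon and geodesic X-ray transforms, wave propagators, and the forward map of synthetic-aperture radar (SAR).

Bubba, Galinier, Lassas, Prato, Ratti and Siltanen [6] linked these operators to convolutional neural networks (CNNs). Their network, $\Psi$DONet, unrolls the Iterative Soft Thresholding Algorithm (ISTA) and writes the normal operator as convolutions between wavelet subbands. For a $\Psi$DO the filters decay, so they can be cut down to a small size. For limited-angle computed tomography (CT) the authors keep filters as large as the subbands and learn only their centers. They suggest that the approach extends to convolutional FIOs in general, and name the geodesic X-ray transform and SAR as targets. This raises a basic question: *can an FIO be built from few small filters at all?*

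There is no counting obstruction, since an analytic phase is determined to accuracy $\varepsilon/N$ by polylogarithmically many numbers. The difficulty is that the network must turn these numbers into a kernel that oscillates at the scale of one pixel across the whole image.

Wavelet compression [5] and the networks based on it [10] handle $\Psi$DOs, but not such kernels. A long one-dimensional filter factors into short ones, at a depth proportional to its length [26]. The butterfly algorithm [19, 8] applies oscillatory matrices in nearly linear time. The networks derived from it [17, 13] have a number of weights that grows like a power of $N$ when all frequencies are kept. FIONet [16] combines a curvelet decomposition with learned warping of the grid. Its error bound is $O(2^{-k_{\min}/2})$, where $k_{\min}$ is the coarsest scale. Other recent proposals adapt the filters of $\Psi$DONet to streak artifacts [7], or learn the phase and amplitude directly [20]. We know of no published bound below a power of $N$ for representing general FIOs by linear small-filter networks.

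We answer the question using dilated filters [25], whose taps are $2^j$ pixels apart. Put $L=\log_2(N/\varepsilon)$. We prove three results.

1. **General FIOs (Theorem 4.2).** Take a compactly supported kernel (1.1) with Gevrey data and nondegenerate phase function, truncate it at $|\theta|\sim N$, and sample it on the grid. The resulting operator is within $\varepsilon$ of a linear three-channel network of depth $L^C$. The layers are dilated two-tap convolutions and pointwise layers with fixed sinusoids. Caustics and folding canonical relations are allowed.
2. **Convolutional FIOs (Theorem 3.6).** For periodic Fourier multipliers with real Gevrey phase, real Gevrey amplitude of modulus at most $1/2$, and a sharp semialgebraic cutoff, $L^C$ unitary convolutional layers with two channels suffice.
3. **Downsampling cannot replace dilation (Theorem 4.4).** Let $d\ge2$. A U-Net, or a $\Psi$DONet restricted to its small filters, that approximates the half-wave propagator to a small fixed accuracy has channels × filter radius × depth at least $cN$.

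The central observation is arithmetic. A polynomial phase is extremely close, modulo one, to a short sum of phases with small prime periods. The corresponding propagator is therefore nearly a short product of fractional Talbot revivals [4], each a combination of few translations. This lets a small network generate all the coefficients of a butterfly factorization instead of storing them.

Several tools are borrowed. The use of small primes follows Beame, Cook and Hoover [2]. The three-channel calculus is that of Ben-Or and Cleve [3], after Barrington [1]. The two-channel factorization comes from filter banks [24] and quantum signal processing [11]; see [18] for related quantum circuits for constant-coefficient equations. Our results concern representation only. The exponent $C$ is large, and we make no claim about training.

Section 2 fixes the operators and the networks. Section 3 treats Fourier multipliers. Section 4 contains the main theorem and the lower bound, and Section 5 applies the results to CT. Two proofs are deferred to the appendices.

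## 2 Theoretical background

Throughout, $N=2^J\ge2$, $0<\varepsilon\le1/2$ and $L=\log_2(N/\varepsilon)\ge 2$. We write $e(t)=e^{2\pi it}$ and $[m]=\{0,\dots,m-1\}^d$. We identify $\mathbb Z_N^d$ with $[N]$ and put $\mathcal H=\ell^2(\mathbb Z_N^d)$.

Our objects come in families indexed by $N$, $\varepsilon$ and possibly other parameters. The symbol $\operatorname{poly}(L)$ denotes a quantity bounded by $L^C$, with one $C$ for the whole family. A *tolerance* is a number $\eta=2^{-L^\kappa}$ with $\kappa\geq1$ fixed. Once a tolerance is chosen, the exponents in $\operatorname{poly}(L)$ may depend on $\kappa$. Constants $c,C$ never depend on $N$ or $\varepsilon$.

### 2.1 Gevrey functions and Fourier integral operators

Fix $\gamma>1$. A function is *Gevrey with constant $B$* on a set if $|\partial^\alpha f|\le B^{1+|\alpha|}\alpha!^\gamma$ there for all $\alpha$. On an open set we require this locally. Analytic functions are Gevrey. The class is closed under products and compositions, with uniform constants, and contains partitions of unity [21]. The inverse and implicit function theorems hold in it [15].

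Let $f_r$ be the Taylor polynomial of degree $r$ of $f$ at a point. Its coefficient of order $\alpha$ is at most $B(Br^{\gamma-1})^{|\alpha|}$. Summing geometric series gives $c,C$, independent of $r$, such that:

- **(T1)** $f_r$ and its derivatives of order at most two are bounded by $C$ on the complex polydisc of radius $cr^{1-\gamma}$;
- **(T2)** $|f-f_r|\le C2^{-r}$ at the real points of this polydisc, within any convex set that contains the center and on which the Gevrey bounds hold.

Write $z=(x,y)\in(0,1)^{2d}$. A *Gevrey FIO* is given by the following data.

- A real Gevrey phase $\Phi(z,\theta)$ on an open cone $\mathcal O\subset(0,1)^{2d}\times(\mathbb R^q\setminus0)$, homogeneous of degree one in $\theta$. It is *nondegenerate* in the sense of [12]: where $\nabla_\theta\Phi=0$, the differentials in $(z,\theta)$ of $\partial_{\theta_1}\Phi,\dots,\partial_{\theta_q}\Phi$ are linearly independent.
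- A smooth amplitude $a$, vanishing for $|\theta|\le1$ and outside a cone with compact base in $\mathcal O$. For some real $\mu$ it satisfies
$$
|\partial_z^\alpha\partial_\theta^\beta a|\le B^{1+|\alpha|+|\beta|}(\alpha!\beta!)^\gamma|\theta|^{\mu-|\beta|}.
$$
- A Gevrey kernel $K^0$ on $[0,1]^{2d}$, which accounts for the smoothing part.

Fix a compactly supported Gevrey function $\chi$ equal to one near $0\in\mathbb R^q$. The discretized operator on $\mathcal H$ is
$$
T_Nu(n)=\frac1{N^{d}}\sum_{n'\in[N]}K_N\Big(\frac nN,\frac{n'}N\Big)u(n'),\qquad
K_N(z)=K^0(z)+\int a(z,\theta)\chi\Big(\frac\theta N\Big)e(\Phi(z,\theta))\,d\theta. \tag{2.1}
$$
Nondegeneracy is part of the usual definition of an FIO. It does not require the canonical relation to be a graph. It holds for every phase $S(x,\theta)-y\cdot\theta$. It also holds for $\theta\rho(x,y)$, $\theta\in\mathbb R$, when $d\rho\neq0$ on $\{\rho=0\}$. This is the local form of the SAR operator and of the geodesic X-ray transform on a surface.

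A *semialgebraic set* is a finite Boolean combination of sets $\{P>0\}$, with $P$ a real polynomial. Its *complexity* consists of the number and degrees of these polynomials.

### 2.2 Networks with dilated filters

For $s\in\mathbb Z^d$ define the shift and the modulation
$$
V_su(n)=u(n+s),\qquad M_su(n)=e(s\cdot n/N)\,u(n).
$$
A *layer* with $\nu$ channels is a map of $\mathcal H^\nu$ of the form
$$
v\mapsto A_0v+A_1Gv,\qquad A_0,A_1\in\mathbb C^{\nu\times\nu}. \tag{2.2}
$$
The matrices act on the channel index, and their entries are the *weights*. The operator $G$ acts on each channel.

In a *convolutional layer*, $G=V_{\pm2^j\mathbf e_i}$ with $0\le j<J$ and $1\le i\le d$. This is a two-tap filter with dilation $2^j$. In a *modulation layer*, $G=M_{\pm2^j\mathbf e_i}$. Some layers that depend on position are unavoidable, since a general FIO does not commute with shifts.

A *network of depth $D$* places $u$ in the first channel and zero in the others, applies $D$ layers, and returns the first channel. It is linear and has $2\nu^2D$ weights.

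### 2.3 Sums and products in three channels

For an operator $T$ on $\mathcal H$ and $a\ne b$, let $E_{ab}(T)$ be the map of $\mathcal H^3$ that adds $Tv_b$ to $v_a$. We call a family of operators $T$ *compressible* if $\|T\|\le2^{\operatorname{poly}(L)}$ and the following holds. For every tolerance $\eta$ there is $T'$ with $\|T-T'\|\le\eta$ such that $E_{12}(T')$ is a product of $\operatorname{poly}(L)$ layers with weights of modulus at most $2^{\operatorname{poly}(L)}$.

**Lemma 2.1.** *The following are compressible:*

1. *shifts, modulations and scalars of modulus at most $2^{\operatorname{poly}(L)}$;*
2. *sums and products of $\operatorname{poly}(L)$ members of a compressible family;*
3. *two-channel networks with $\operatorname{poly}(L)$ unitary layers;*
4. *any family that, for each tolerance $\eta$, lies within $\eta$ of a compressible family.*

*A compressible operator is within $\varepsilon$ of a three-channel network of depth $\operatorname{poly}(L)$ whose weights have $\operatorname{poly}(L)$ binary digits.*

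*Proof.* Conjugating every layer by a signed permutation of the channels turns a factorization of $E_{12}(T)$ into one of any $E_{ab}(\pm T)$. For distinct $a,b,c$, direct multiplication gives the identities used in [3]:
$$
E_{ab}(S+T)=E_{ab}(S)E_{ab}(T),\qquad E_{ac}(ST)=E_{ab}(S)E_{bc}(T)E_{ab}(-S)E_{bc}(-T).
$$
Neither increases the size of the weights. If each of $m$ operators needs at most $s$ layers, their sum needs at most $ms$. Their product needs at most $4m^2s$, by repeated halving. Errors in the factors are amplified by at most $2^{\operatorname{poly}(L)}$, which a smaller tolerance absorbs. This proves 2.

Each $E_{12}(\alpha I+\beta G)$ is one layer, so binary expansion of $s$ proves 1. An entry of a product of two $2\times2$ operator matrices is a sum of two products. By halving, an entry of a product of $m$ two-channel layers therefore needs at most $8m^3$ layers. This proves 3. Item 4 is the triangle inequality.

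For the last claim, choose $T'$ within $\varepsilon/2$, apply $E_{21}(T')$ and exchange the first two channels. Rounding errors in the weights are amplified by at most $2^{\operatorname{poly}(L)}$, so $\operatorname{poly}(L)$ digits suffice. ∎

Each use of this lemma, or of Lemma 3.1 below, raises the exponent in $\operatorname{poly}(L)$. We nest them only a bounded number of times.

## 3 Fourier multipliers and convolutional neural networks

In this section $\Lambda=k^0+[N]$, with $k^0\in\mathbb Z^d$, is either the grid $[N]$ or the frequency set $\mathbb Z^d\cap[-N/2,N/2)^d$.

### 3.1 A convolutional interpretation of polynomial phases

Put $Z(t)=\operatorname{diag}(e(t/2),e(-t/2))$. A *word* of length $m$ is a function $w:\Lambda\to SU(2)$ of the form
$$
w(k)=U_0Z(t_1)U_1\cdots Z(t_m)U_m,\qquad t_l=\pm2^{j_l}k_{i_l}/N,
$$
with $0\le j_l<J$ and constant $U_l\in SU(2)$. Products and inverses of words are words.

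A family of functions $f:\Lambda\to\mathbb R$ is *cheap* if for every tolerance $\eta$ there is a word of length $\operatorname{poly}(L)$ with
$$
\min_\pm\|w(k)\pm Z(f(k))\|\le\eta\qquad\text{for all }k\in\Lambda .
$$
This property depends only on $f$ modulo one.

Words give networks as follows. We have
$$
\|w^2-\operatorname{diag}(e(f),e(-f))\|\le2\eta. \tag{3.1}
$$
In the first copy of $w$ write $Z(t)=e(-t/2)\operatorname{diag}(e(t),1)$, and in the second write $Z(t)=e(t/2)\operatorname{diag}(1,e(-t))$. The scalar factors cancel. If $k$ is the frequency, $w^2$ is thus the transfer matrix of at most $2m+1$ unitary convolutional layers. If $k$ is the position, it is a product of as many unitary modulation layers.

**Lemma 3.1.** *Cheap functions obey the following rules.*

- **(R1)** *Constants and the functions $s\cdot k/N$, $s\in\mathbb Z^d$, are cheap. So are signed sums of $\operatorname{poly}(L)$ members of a cheap family.*
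- **(R2)** *Let $\varphi$ be real and $1$-periodic, with $|\varphi^{(r)}|\le H^rr!^2$ for all $r\ge1$, where $H=\operatorname{poly}(L)$. If $f$ is cheap, so is $\varphi(f)$.*
- **(R3)** *Let $f$ be cheap with values in $p^{-1}\mathbb Z$, where $p=\operatorname{poly}(L)$ is an integer. Then every real function of $f\bmod1$ is cheap.*
- **(R4)** *If $f/2$ and $1_S/2$ are cheap, so is $1_Sf$.*
- **(R5)** *A family that, for each tolerance $\eta$, lies uniformly within $\eta$ of a cheap family is cheap.*

The proof is in Appendix A. The next lemma recovers a real number from its dyadic multiples modulo one. It will provide shifts by a fraction of a pixel, and sharp cutoffs.

**Lemma 3.2.** *Let $m=\operatorname{poly}(L)$ and $x:\Lambda\to[2^{-m},1]$. If the functions $2^jx$, $0\le j\le m$, are cheap, then so are the functions $\alpha x$, $|\alpha|\le1$.*

The proof is in Appendix B. By a *digit form* we mean an affine function of the binary digits of $n=k-k^0$ that takes integer values of modulus at most $N$. The coordinates $k_i$ are examples.

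**Proposition 3.3.** *Let $y=(y_1,\dots,y_{2d})$ consist of digit forms, and let $P$ be a real polynomial of degree $r=\operatorname{poly}(L)$. Then $P(y)$ is cheap, uniformly in the coefficients of $P$.*

*Proof.* We start with affine functions. For $0\le j\le J$ put $x=((n_i\bmod2^j)+1)/2^j\in[2^{-J},1]$. Every integer multiple of $x$ is cheap by (R1). By Lemma 3.2, every real multiple is cheap. Each binary digit of $n_i$ is a linear combination of two of the functions $n_i\bmod2^j$. Hence all real affine functions of the digits are cheap.

Now fix a tolerance $\eta$. Let $Q$ be the product of the first $m$ primes, with $m=\operatorname{poly}(L)$ so large that
$$
Q\ge2^m\ge(r+1)^{2d}N^r/\eta .
$$
By Chebyshev's bound these primes are $\operatorname{poly}(L)$. Rounding the coefficients of $QP$ gives an integer polynomial $\tilde P$ with $|P(y)-\tilde P(y)/Q|\le\eta$ on $\Lambda$.

The integers $Q/p$, for primes $p\mid Q$, have no common factor. So $1/Q=\sum_pc_p/p$ with integers $c_p$, and
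$$
\tilde P(y)/Q\equiv\sum_{p\mid Q}g_p(y)\pmod1, \tag{3.2}
$$
where $g_p$ is the fractional part of $c_p\tilde P/p$. The real function $g_p$ depends only on $y\bmod p$.

Expand $g_p$ in characters of $\mathbb Z_p^{2d}$, and group the nonzero frequencies by the line through the origin on which they lie. Each group is symmetric about the origin. Its sum is therefore a real function of $v\cdot y\bmod p$, where $v$ spans the line. Since $v\cdot y/p$ is cheap, (R3) shows that this sum is cheap. There are at most $p^{2d}$ groups for each $p$, so (3.2) is cheap by (R1). Rule (R5) finishes the proof. ∎

**Lemma 3.4.** *If $E$ is semialgebraic of bounded complexity, then all real multiples of $1_E$ are cheap, uniformly in the coefficients defining $E$.*

*Proof.* Complements are handled by (R1) and intersections by (R4). So let $E=\{P>0\}$.

Consider polynomials $\tilde P$ of degree at most $\deg P$ with $\tilde P\ge1$ on $\Lambda\cap E$ and $\tilde P\le-1$ on $\Lambda\setminus E$. They form a polyhedron. It is nonempty, since it contains a large multiple of $P-\delta$ for small $\delta>0$. A minimal face is an affine space obtained by turning some constraints into equalities [22, Theorem 8.4]. The constraints have integer coefficients of size at most $N^C$ and involve a bounded number of unknowns. Cramer's rule therefore gives a solution with $|\tilde P|\le N^{C'}$ on $\Lambda$.

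Put $y=\tilde P/(2N^{C'})$ and $x=y+1-1_E$. Then $2^{-m}\le x\le1$ for some $m=O(J)$. All real multiples of $y$ are cheap by Proposition 3.3, and $2^jx\equiv2^jy \pmod 1$. By Lemma 3.2, $\alpha1_E=\alpha y+\alpha-\alpha x$ is cheap for $|\alpha|\le1$. Modulo one, this covers all real $\alpha$. ∎

### 3.2 A working example

Take $d=1$ and the Schrödinger multiplier $e(k^2/30)$. Since $\frac1{30}=\frac12+\frac13+\frac15-1$, we have
$$
e(k^2/30)=e(k^2/2)\,e(k^2/3)\,e(k^2/5).
$$
A multiplier of period $p$ is a combination of the $p$ translations of the circle by multiples of $1/p$. This is the Talbot effect. The three factors are thus filters with at most two, three and five taps. Their taps do not fall on the dyadic grid, which is why Lemma 3.2 is needed.

**Remark 3.5.** With $m$ primes, the number of taps grows polynomially in $m$, while the denominator is at least $2^m$. This gap is the source of the compression.

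### 3.3 On the possibility to use only two-tap filters

Let $\Lambda$ now be the frequency set. Let $a$ and $\phi$ be real functions on $\mathbb R^d$, smooth away from the origin, with
$$
|\partial^\alpha a(\xi)|+|\partial^\alpha\phi(\xi)|\le B^{1+|\alpha|}\alpha!^\gamma|\xi|^{\mu-|\alpha|}\qquad(|\xi|\ge1). \tag{3.3}
$$

**Theorem 3.6.** *Assume (3.3), let $|a|\le1/2$ on $\mathbb Z^d$, and let $E$ be semialgebraic. Let $T$ be the Fourier multiplier on $\mathcal H$ with symbol*
$$
\mathsf m(k)=1_E(k)\,a(k)\,e(\phi(k)),\qquad k\in\Lambda .
$$
*There is a two-channel network $\mathcal N$ with at most $L^C$ layers, all convolutional and unitary, such that $\|\mathcal N-T\|\le\varepsilon$. The constant $C$ depends only on $d,\gamma,\mu,B$ and the complexity of $E$.*

*Proof.* We first show that every real $\psi$ obeying the bounds in (3.3) is cheap. Let $r=\operatorname{poly}(L)$ and $R=Cr^{\gamma}$. Subdivide $\Lambda$ dyadically until each box is a single point or has diameter at most $1/R$ times its distance from the origin. At each level $O(R^d)$ boxes are subdivided, so we end with $O(JR^d)$ boxes $S$.

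After rescaling, (T2) gives on each box a polynomial $P_S$ of degree at most $r$ with $|\psi-P_S|\le CN^{|\mu|}2^{-r}$. On single points we use a constant. The function $\sum_S1_SP_S$ is cheap by Proposition 3.3, Lemma 3.4, (R4) and (R1). Since $r$ can be chosen to meet any tolerance, $\psi$ is cheap by (R5).

In particular $\phi$ and $a/8$ are cheap. By (R4), so is $f=1_Ea/4$, and $|f|\le1/8$. Choose a fixed periodic function $\varphi$ as in (R2) with $\varphi(t)=\arccos(4t)/2\pi$ for $|t|\le1/8$. Then $\beta=\varphi(f)$ is cheap and $\cos2\pi\beta=1_Ea$.

Let $U$ be the rotation by $\pi/4$. The upper left entry of
$$
\operatorname{diag}(e(\phi),e(-\phi))\;U\operatorname{diag}(e(\beta),e(-\beta))\,U^*
$$
is $e(\phi)\cos2\pi\beta=\mathsf m$. By (3.1), this matrix is uniformly within $\varepsilon$ of the transfer matrix of $\operatorname{poly}(L)$ unitary convolutional layers. Plancherel's theorem concludes the proof. ∎

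These networks are well conditioned. All hidden states have the norm of the input. Perturbing each of the $D$ layers by $\delta$ in norm changes the network by at most $(1+\delta)^D-1$.

## 4 General FIOs: formulation and theoretical results

We now take $\Lambda=[N]$. By (3.1) and Lemma 2.1, multiplication by $e(f(n))$ is compressible whenever $f$ is cheap. A function $b$ with values in $\{0,1\}$ equals $(1-e(b/2))/2$. Hence multiplication by each of the following is compressible:

- **(D1)** $e(P(y))$, with $P$ and $y$ as in Proposition 3.3;
- **(D2)** $1_E(n/N)$ for a fixed semialgebraic $E$, any binary digit of $n$, and the indicator of any set defined by prescribing some digits;
- **(D3)** any polynomial in $2d$ digit forms with degree $\operatorname{poly}(L)$ and coefficients of modulus at most $2^{\operatorname{poly}(L)}$.

A matrix with one entry equal to one and all others zero is an indicator times a shift, so it is compressible. Exchanging two digits of $n$ is a sum of four products of an indicator and a shift. Hence every permutation of the digits is compressible.

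### 4.1 A network for oscillatory matrices

**Proposition 4.1.** *Let $\lambda\in\{1,2,4,\dots,N\}$. Let $b$ and $\Psi$ be Gevrey on $[0,1]^{2d}$ with a fixed constant, and let $\Psi$ be real. The matrix with entries*
$$
b(n/\lambda,n'/\lambda)\,e\big(\lambda\Psi(n/\lambda,n'/\lambda)\big),\qquad n,n'\in[\lambda],
$$
*and zero elsewhere, is compressible.*

The proof runs the butterfly recursion of [19, 8], in a form based on Taylor coefficients. The recursion needs $\operatorname{poly}(L)$ numbers per grid point. To fit them into a single channel, we treat one small block at a time and use the rest of the grid as storage.

*Proof.* Fix a tolerance. Let $r=\operatorname{poly}(L)$ be large, and let $R=\operatorname{poly}(L)$ be a power of two with $R\ge Cr^\gamma$. All errors below are at most $N^C2^{-r}$, so a suitable $r$ meets the tolerance. If $\lambda\le R$, the matrix has $\operatorname{poly}(L)$ nonzero entries and is compressible. So let $\lambda=2^mR$ with $m\ge1$.

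*Step 1: reduction to a polynomial phase.* Split the matrix into $R^{2d}$ blocks indexed by translates of $[2^m]\times[2^m]$. Using shifts, it suffices to treat one block placed at the origin.

On this block replace $b$ and $\Psi$ by their Taylor polynomials of degree $r$ at the corner $(x_0,y_0)$. By (T2), the error in norm is at most $CN^{d+1}2^{-r}$. Each monomial of the amplitude acts by diagonal operators of type (D3) on the two sides. It remains to treat
$$
Tu(x)=\sum_y e(\phi(x,y))u(y),\qquad x,y\in2^{-m}[2^m],
$$
where $\phi(x,y)=\lambda\Psi_r(x_0+x/R,\,y_0+y/R)$. By (T1), the coefficients of the real polynomial $\phi$ are at most $CN$, and
$$
|\partial_{x_i}\partial_{y_l}\phi|\le C\lambda R^{-2}\le2^m\quad\text{on the complex polydisc of radius }3. \tag{4.1}
$$

*Step 2: the recursion.* For $0\le j\le m$, $x\in2^{-j}[2^j]$ and $y\in2^{j-m}[2^{m-j}]$, define an entire function of $t\in\mathbb C^d$ by
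$$
F_j^{x,y}(t)=\sum_{y'\in y+2^{-m}[2^j]}e\big(\phi(x+2^{-j}t,y')-\phi(x+2^{-j}t,y)\big)u(y').
$$
Then $F_0^{0,y}$ is the constant $u(y)$, and $Tu(x)=e(\phi(x,0))F_m^{x,0}(0)$.

Let $(\tilde x,y)$ be a pair of level $j+1$. Write $\tilde x=x+2^{-j-1}\sigma$, with $x\in2^{-j}[2^j]$ and $\sigma\in\{0,1\}^d$. Splitting the sum gives
$$
F_{j+1}^{\tilde x,y}(t)=\sum_{\sigma'\in\{0,1\}^d}e(\psi_{\sigma'}(t))\,F_j^{x,\,y+2^{j-m}\sigma'}\Big(\frac{\sigma+t}2\Big), \tag{4.2}
$$
where
$$
\psi_{\sigma'}(t)=\phi(\tilde x+2^{-j-1}t,\,y+2^{j-m}\sigma')-\phi(\tilde x+2^{-j-1}t,\,y).
$$
The number $\psi_{\sigma'}(0)$ is real. By (4.1), for $|t|_\infty\le4$,
$$
|\psi_{\sigma'}(t)-\psi_{\sigma'}(0)|\le d^2\cdot2^m\cdot(4\cdot2^{-j-1})\cdot2^{j-m}=2d^2. \tag{4.3}
$$

For a power series $f=\sum f_\alpha t^\alpha$ put $\|f\|_{(\varrho)}=\sum|f_\alpha|\varrho^{|\alpha|}$, for $\varrho=1,2$. Both norms are submultiplicative. Neither increases under the substitution $t\mapsto(\sigma+t)/2$, because $(1+\varrho)/2\le\varrho$. By (4.3) and Cauchy's estimates, $\|e(\psi_{\sigma'})\|_{(\varrho)}\le2^de^{4\pi d^2}$. So the step (4.2) has norm at most a constant $C_d$ with respect to either norm $\max_{x,y}\|F^{x,y}\|_{(\varrho)}$.

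Let $\Pi$ keep only the coefficients with $\alpha\in[r]$. It increases neither norm, and $\|f-\Pi f\|_{(1)}\le2^{-r}\|f\|_{(2)}$. Insert $\Pi$ after every step. By telescoping, each output value changes by at most $mC_d^m2^{-r}\|u\|_\infty$. The error in operator norm is therefore at most $N^C2^{-r}$.

*Step 3: each truncated step is compressible.* For $n\in[2^m]$, let $n^{(i)}\in\{0,1\}^d$ be the vector of its $i$-th binary digits. At level $j$, let $n$ encode the pair
$$
x=\sum_{i<j}2^{-i-1}n^{(i)},\qquad y=\sum_{j\le i<m}2^{i-m}n^{(i)} .
$$
This is a bijection. Store the coefficient of $t^\alpha$ belonging to $(x,y)$ at the grid point $2^m\alpha+n$. These points lie in $[N]$, since $r\le R$. The components of $2^mx$ and $2^my$ are digit forms of the grid point.

In (4.2), the codes of the old and the new pair differ only in the digit $n^{(j)}$, which changes from $\sigma'$ to $\sigma$. The truncated step is therefore the operator
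$$
\sum_{\alpha,\beta\in[r]}\ \sum_{\sigma,\sigma'\in\{0,1\}^d}1_{\alpha,\sigma}\;e(\psi_{\sigma'}(0))\;h_{\alpha\beta\sigma\sigma'}\;V_{2^m(\beta-\alpha)+2^j(\sigma'-\sigma)} . \tag{4.4}
$$
Here $1_{\alpha,\sigma}$ is the indicator of the points $2^m\alpha+n$ with $n^{(j)}=\sigma$. The function $h_{\alpha\beta\sigma\sigma'}$ is the coefficient of $t^\alpha$ in
$$
e\big(\psi_{\sigma'}(t)-\psi_{\sigma'}(0)\big)\Big(\frac{\sigma+t}2\Big)^\beta .
$$
The exponent vanishes at $t=0$, so only the terms of order at most $dr$ in the exponential series contribute. Thus $h_{\alpha\beta\sigma\sigma'}$ is a polynomial in $(\tilde x,y)$ of degree at most $dr^2$, with coefficients at most $2^{\operatorname{poly}(L)}$. Also $\psi_{\sigma'}(0)$ is a real polynomial in $(\tilde x,y)$ of degree at most $r$.

The three diagonal factors in (4.4) are thus of types (D2), (D1) and (D3). So (4.4) is compressible.

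To approximate $T$, we restrict the input to $[2^m]$, apply the $m$ operators (4.4), and restrict to $[2^m]$ again. We then reverse the order of the lowest $m$ digits and multiply by $e(\phi(x,0))$. This product is compressible by Lemma 2.1. ∎

In particular, the Fourier matrix $\mathcal F=(e(n\cdot n'/N))_{n,n'\in[N]}$ is compressible.

### 4.2 The main result

**Theorem 4.2.** *Let $T_N$ be the discretization (2.1) of a Gevrey FIO. There is a constant $C$ such that, for all $N=2^J\ge2$ and $0<\varepsilon\le1/2$, some three-channel network $\mathcal N$ with layers (2.2) satisfies*
$$
\|\mathcal N-T_N\|_{\mathcal H\to\mathcal H}\le\varepsilon,\qquad \operatorname{depth}(\mathcal N)\le\big(\log_2(N/\varepsilon)\big)^C .
$$
*Its weights have at most $(\log_2(N/\varepsilon))^C$ binary digits. The same holds for any fixed finite sum of products of such operators, their adjoints, and multiplications by $1_E(n/N)$ with $E$ semialgebraic.*

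We use a classical device [12]: after multiplication by a suitable chirp, the Fourier transform of the kernel has no caustics. No stationary phase expansion will be needed.

*Proof.* The adjoint of an operator (2.1) is of the same form. By Lemma 2.1 and (D2), it suffices to show that $T_N$ is compressible. The term $K^0$ is covered by Proposition 4.1 with $\Psi=0$.

*Step 1: dyadic pieces.* Put $\chi_1(\theta)=\chi(\theta)-\chi(2\theta)$. For $|\theta|\ge1$ we have $\chi(\theta/N)=\sum_{j=-j_0}^J\chi_1(\theta/2^j)$, with $j_0$ fixed. By homogeneity, the piece of $K_N$ with $\lambda=2^j$ is $\lambda^{q+\mu}$ times
$$
\int a_\lambda(z,\theta)\,e(\lambda\Phi(z,\theta))\,d\theta,\qquad a_\lambda(z,\theta)=\lambda^{-\mu}a(z,\lambda\theta)\chi_1(\theta). \tag{4.5}
$$
The $a_\lambda$ are Gevrey with a fixed constant, and supported in a fixed compact set $\mathcal K\subset\mathcal O$. There are $O(J)$ pieces. So it suffices to show that the sampled kernels (4.5) form a compressible family.

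*Step 2: a chirp.* Write $w=(z,\theta)$ and $\Phi_t=\Phi+t|z|^2/2$. At a zero of $\nabla_\theta\Phi$, the determinant of the Hessian $\Phi_t''$ in $w$ is a polynomial in $t$.

This polynomial does not vanish at $t=i$. Indeed, suppose $\Phi_i''v=0$ with $v=(v_z,v_\theta)$. Taking the imaginary part of $v^*\Phi_i''v$ gives $v_z=0$. Nondegeneracy then gives $v_\theta=0$.

Hence $\Phi_t''$ is invertible near this point for some real $t$. After a finite Gevrey partition of unity, we may assume that for one real $t$ it is invertible at all zeros of $\nabla_\theta\Phi$ in $\mathcal K$. Put
$$
g(z)=\int a_\lambda(z,\theta)\,e(\lambda\Phi_t(z,\theta))\,d\theta .
$$
The kernel (4.5) equals $e(-\lambda t|x|^2/2)\,g(x,y)\,e(-\lambda t|y|^2/2)$. By (D1), it suffices to treat $g$.

*Step 3: Fourier series.* The function $g$ is smooth and compactly supported in $(0,1)^{2d}$. Its Fourier coefficients are $\hat g(k)=I_\lambda(k/\lambda)$, where
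$$
I_\lambda(\zeta)=\int a_\lambda(w)\,e(\lambda\,\Xi(w,\zeta))\,dw,\qquad\Xi(w,\zeta)=\Phi_t(w)-z\cdot\zeta .
$$
We claim that for all $r\ge1$,
$$
|\partial_{z_i}^rg|\le C^{r+1}(\lambda+r^\gamma)^r. \tag{4.6}
$$
To compute this derivative of the integrand at a point, we may replace $a_\lambda$ and $\Phi_t$ by their Taylor polynomials of degree $r$ there. Consider the complex disc in $z_i$ of radius $\varrho=cr/(\lambda+r^\gamma)$. By (T1), on this disc the amplitude is bounded and the imaginary part of the phase is at most $C\varrho$ in modulus. So the integrand is at most $Ce^{Cr}$. Cauchy's estimate gives the bound $Cr!\varrho^{-r}e^{Cr}$, which implies (4.6).

Let $H=C_1\max(\lambda,r^\gamma)$, where $C_1$ is a large integer independent of $r$ and $\lambda$. By (4.6), $|\hat g(k)|\le C2^{-r}(H/|k|_\infty)^r$. For $r>2d$, discarding the modes outside $[-H,H)^{2d}$ therefore changes $g$ by at most $C2^{-r}H^{2d}$. For a suitable $r=\operatorname{poly}(L)$, the change in the sampled matrix is below any given tolerance.

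The truncated matrix is $\mathcal F\mathcal G\mathcal F$. Here $\mathcal G$ is obtained by adding each retained coefficient $\hat g(k)$ to the entry indexed by $k\bmod N\in\mathbb Z_N^d\times\mathbb Z_N^d$. If $\lambda\le r^\gamma$, then $\mathcal G$ has $\operatorname{poly}(L)$ nonzero entries and is compressible.

Otherwise $H=C_1\lambda$. Split $[-C_1,C_1)^{2d}$ into unit cubes with corners $\zeta_0$. Then $\mathcal G$ is a bounded sum of the matrices
$$
\big(I_\lambda(\zeta_0+(n,n')/\lambda)\big)_{n,n'\in[\lambda]},
$$
composed with shifts on both sides. By Proposition 4.1, it remains to find a representation
$$
I_\lambda(\zeta)=\sum_lb_{l,\lambda}(\zeta)\,e(\lambda\Psi_l(\zeta)),\qquad\zeta\in[-C_1,C_1]^{2d}, \tag{4.7}
$$
with a fixed number of terms, real $\Psi_l$, and Gevrey constants independent of $\lambda$.

*Step 4: proof of (4.7).* Near each point of $\mathcal K\times[-C_1,C_1]^{2d}$ there is a Gevrey change of variables $(w,\zeta)\mapsto(v,\zeta)$ such that
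$$
\Xi=\Psi(\zeta)+Q(v).
$$
If $\nabla_w\Xi\ne0$ at the point, take $\Xi$ as the coordinate $v_1$, and put $\Psi=0$.

Otherwise $\nabla_\theta\Phi=0$ there, so the Hessian $A_0=\Phi_t''$ is invertible, and we follow the usual proof of the Morse lemma. The implicit function theorem gives a Gevrey critical point $w(\zeta)$. With $h=w-w(\zeta)$, Taylor's formula gives $\Xi=\Psi(\zeta)+\frac12h^TA(w,\zeta)h$, where $A$ is symmetric, Gevrey and close to $A_0$. Put $v=(A_0^{-1}A)^{1/2}h$, with the square root defined by its power series at the identity. Then $h^TAh=v^TA_0v$, as required.

Take a finite Gevrey partition of unity $\rho_l(w,\zeta)$ subordinate to these neighborhoods. Changing variables gives (4.7) with
$$
b_{l,\lambda}(\zeta)=\int\rho_l(w,\zeta)\,a_\lambda(w)\,|\det\partial_vw|\;e(\lambda Q_l(v))\,dv,\qquad w=w_l(v,\zeta).
$$
The exponential does not depend on $\zeta$. Differentiating under the integral therefore gives Gevrey bounds independent of $\lambda$. Finally, extend each $\Psi_l$ by a fixed cutoff equal to one on the projection of $\operatorname{supp}\rho_l$. ∎

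**Remark 4.3.** The architecture can be chosen independently of the operator. Cycle through the $4dJ$ choices of $G$ in a fixed order, and set the unused layers to the identity. The depth grows by a factor of at most $4dJ$. The whole operator, including its canonical relation, is then encoded in the weights.

### 4.3 A lower bound for networks based on downsampling

A *decimated network* with $\nu\ge2$ real channels, filter radius $\tau\ge1$ and depth $D\ge1$ has nodes $(l,j,x)$. Here $0\le l\le D$, $0\le j\le J$ and $x\in2^j\mathbb Z^d/N\mathbb Z^d$. Each node holds a vector in $\mathbb R^\nu$.

The node $(0,0,x)$ holds $u(x)$, and the other nodes with $l=0$ hold zero. For $l\ge1$, the value at $(l,j,x)$ is an arbitrary continuous function of the values at the nodes $(l-1,j',x')$ with
$$
\operatorname{dist}(x,x')\le\tau2^{\max(j,j')}.
$$
The distance is the periodic $\ell^\infty$ distance. The output at $x$ is read from $(D,0,x)$.

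Weights need not be shared, and skip connections can be carried in extra channels. The model covers U-Nets with pointwise activations and local pooling. It also covers compactly supported wavelet transforms and the small filters between subbands used in $\Psi$DONet. It excludes the full-size fixed filters and exact operator evaluations of [6].

**Theorem 4.4.** *Let $d\ge2$ and $0<\delta<1$. There is $c=c(d,\delta)>0$ with the following property. Let $\|T\|\le1$ and*
$$
\sum_{\operatorname{dist}(n,n')\ge\delta N}|T(n,n')|^2\ge\delta N^d. \tag{4.8}
$$
*If a decimated network satisfies $\|\mathcal N(u)-Tu\|\le c$ for all $\|u\|=1$, then*
$$
\nu(\tau D)^d\ge cN^d .
$$
*In particular, $\nu\tau D\ge c^{1/d}N$.*

The proof combines a bottleneck argument in the spirit of [23] with the use of the Borsuk–Ulam theorem in [9].

*Proof.* Partition the grid into $O(\delta^{-d})$ sets of diameter at most $\delta N/4$. By (4.8), two of them, $X$ and $Y$, are at distance at least $\delta N/2$ and satisfy
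$$
\|1_YT1_X\|_{HS}^2\ge2s^2N^d,\qquad s=s(d,\delta)>0 .
$$
All singular values of $1_YT1_X$ are at most one, so at least $s^2N^d$ of them are at least $s$. Hence there is a space $\mathcal V$ of inputs supported in $X$, of real dimension at least $2s^2N^d$, on which $\|1_YTu\|\ge s\|u\|$.

Consider a path in the network from an input node in $X$ to an output node in $Y$. Its scales $j_0,\dots,j_D$ satisfy $2\tau\sum_l2^{j_l}\ge\delta N/2$. Put
$$
h=\frac{\delta N}{8\tau(D+1)} ,
$$
so that $\sum_l2^{j_l}\ge2(D+1)h$. Give a node the mass $2^j$ if $2^j\ge h$, and zero otherwise. Every such path then has mass at least $(D+1)h$. Since $d\ge2$, the total mass of all nodes is
$$
(D+1)\sum_{2^j\ge h}N^d2^{-j(d-1)}\le2(D+1)N^dh^{1-d}.
$$
So at most $2(N/h)^d$ of these paths can be pairwise vertex-disjoint. By Menger's theorem, some set $\Sigma$ of at most $2(N/h)^d$ nodes meets them all.

Take two inputs supported in $X$ that produce the same values on $\Sigma$. By induction on $l$, they produce the same value at every node that cannot be reached from $X$ while avoiding $\Sigma$. In particular, their outputs agree on $Y$.

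Suppose $\nu|\Sigma|<\dim_{\mathbb R}\mathcal V$. The Borsuk–Ulam theorem gives a unit vector $u\in\mathcal V$ such that $u$ and $-u$ produce the same values on $\Sigma$. Then $2s\le\|1_YT(2u)\|\le2c$, which is false if $c<s$. Therefore $2\nu(N/h)^d\ge2s^2N^d$. This is the claim, after decreasing $c$. ∎

**Corollary 4.5.** *Let $d\ge2$. In Theorem 3.6, let $E$ be a cone, and let $a$ and $\phi$ be homogeneous of degrees zero and one. Suppose that $a(\xi_0)\ne0$ and $\nabla\phi(\xi_0)\notin\mathbb Z^d$ at some interior point $\xi_0\ne0$ of $E$. Then (4.8) holds with a fixed $\delta$ for all large $N$. This applies to the normalized half-wave propagator $\mathsf m(k)=\frac12e(t|k|)$, for every real $t\ne0$.*

*Proof.* Choose $i$ with $\partial_i\phi(\xi_0)\notin\mathbb Z$. By homogeneity we may assume $|\xi_0|<1/4$. For large $N$ and $k/N$ in a small fixed ball around $\xi_0$, the difference $|\mathsf m(k+\mathbf e_i)-\mathsf m(k)|$ is bounded below. Computing $\|M_{\mathbf e_i}TM_{\mathbf e_i}^{-1}-T\|_{HS}^2$ in position and in frequency gives
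$$
\sum_{n,n'}|T(n,n')|^2\,\Big|e\Big(\frac{n_i-n_i'}N\Big)-1\Big|^2=\sum_{k\bmod N}|\mathsf m(k+\mathbf e_i)-\mathsf m(k)|^2\ge c_1N^d .
$$
Pairs at distance less than $\delta N$ contribute at most $(2\pi\delta)^2N^d$ to the left side. For the other pairs, the second factor is at most $4$. This gives (4.8) for small $\delta$. ∎

For these operators, at a small fixed accuracy, dilated networks of size polynomial in $\log N$ suffice, while decimated networks need $\nu\tau D\gtrsim N$.

## 5 The particular case of CT

Let $R_\Gamma$ be the Radon transform restricted to lines with directions in $[-\Gamma,\Gamma]$, where $0<\Gamma<\pi/2$. The normal operator $R_\Gamma^*R_\Gamma$ is the Fourier multiplier
$$
|\xi|^{-1}1_E(\xi),\qquad E=\{\xi_1^2\le\xi_2^2\tan^2\Gamma\}.
$$
Theorem 3.6 applies to one half of its periodic spectral discretization, with the zero mode removed. It gives a two-channel unitary CNN whose depth bound does not depend on $\Gamma$.

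Periodization can be avoided. The kernel of the Radon transform is $\int e(\theta(s-y\cdot\omega^\perp))\,d\theta$. After Gevrey cutoffs in the image and sinogram variables, and a rescaling to the unit square, it is a Gevrey FIO. Let $A$ be its discretization (2.1), followed by the sharp restriction to the measured angles. Theorem 4.2 applies to $A$, $A^*$ and $A^*A$. The same argument covers SAR and the geodesic X-ray transform on surfaces, with Gevrey geometry, once they are localized to finitely many kernels of the form (2.1).

These networks can replace the operators in unrolled ISTA. Normalize so that $\|A\|\le1$. Let $W$ be an orthogonal wavelet transform, $\mathcal S$ a soft-thresholding operator and $g$ the data. Starting from $w^{(0)}=0$, ISTA computes
$$
w^{(n+1)}=\mathcal S\big(w^{(n)}-WA^*AW^*w^{(n)}+WA^*g\big).
$$

**Corollary 5.1.** *Let $\tilde w^{(n)}$ be the iterates obtained when $A^*A$ and $A^*$ are replaced by the networks of Theorem 4.2, with accuracy $\varepsilon$. If $n\varepsilon\le1$, then*
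$$
\|\tilde w^{(n)}-w^{(n)}\|\le3n^2\varepsilon\|g\|.
$$

*Proof.* We use the perturbation argument of [6]. The maps $\mathcal S$ and $I-WA^*AW^*$ are nonexpansive and fix zero, so $\|w^{(n)}\|\le n\|g\|$. The errors $d_n=\|\tilde w^{(n)}-w^{(n)}\|$ therefore satisfy
$$
d_{n+1}\le(1+\varepsilon)d_n+\varepsilon(n+1)\|g\|.
$$
Sum this recursion, using $(1+\varepsilon)^n\le3$. ∎

For this discretization, the whole reconstruction from the sinogram can thus be written without a single large filter. With weights shared between iterations, the two networks need $\operatorname{poly}(L)$ weights in total.

## 6 Conclusions

We showed that discretized Gevrey FIOs, whatever their canonical relation, are approximated in operator norm by linear three-channel networks of polylogarithmic depth. The layers are dilated two-tap filters and fixed modulations. For the multipliers of Theorem 3.6, two channels and unitary convolutions are enough. In dimension at least two, networks based on downsampling cannot match this for operators that satisfy (4.8), such as the half-wave propagator. The extension to FIOs proposed in [6] is therefore possible with few small filters, but in general it requires a change of architecture.

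Several questions remain. We have not determined the best exponent of $\log(N/\varepsilon)$. We proved good conditioning only in the convolutional case, and the general construction uses polylogarithmic precision. Theorem 4.4 says nothing about the limited-angle normal operator, which does not satisfy (4.8). Finally, we do not know whether gradient-based training finds networks of comparable size.

## Appendix A. Proof of Lemma 3.1

We have $Z(s)Z(t)=Z(s+t)$ and $Z(t+1)=-Z(t)$, and errors add in products of unitary matrices. Together with the binary expansion of $s\bmod N$, this proves (R1). Rule (R5) follows from $\|Z(s)-Z(t)\|\le\pi|s-t|$.

For (R4), let $U$ be the rotation by $\pi/4$ and put $Y=UZ(1_S/2)U^*$. Then $Y=I$ off $S$, and $Y=\left(\begin{smallmatrix}0&i\\i&0\end{smallmatrix}\right)$ on $S$. Hence
$$
Z(f/2)\,Y\,Z(-f/2)\,Y^{-1}=Z(1_Sf).
$$

The other two rules rest on the following known factorization [24, 11]. We include its proof.

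*Claim.* Let $F(t)=\sum_{|l|\le n}c_le(lt)$ satisfy $|F|\le1$. Then $F$ is the upper left entry of a product $\mathcal U(t)=U_0Z(t)U_1\cdots Z(t)U_{2n}$ with $U_l\in SU(2)$.

By the Fejér–Riesz theorem there is $F_1$ of the same form with $|F|^2+|F_1|^2=1$. Put $\omega=e(t/2)$ and $m=2n$. Then
$$
\mathcal U=\begin{pmatrix}F&-\bar F_1\\F_1&\bar F\end{pmatrix}=\sum_{l\in\{-m,-m+2,\dots,m\}}C_l\,\omega^l
$$
takes values in $SU(2)$. We factor every $SU(2)$-valued sum of this form by induction on $m$.

Let $m\ge1$. The extreme coefficients of $\det\mathcal U=1$ and $\mathcal U\mathcal U^*=I$ give $\det C_{\pm m}=0$ and $C_mC_{-m}^*=0$. So there is an orthogonal projection $P$ of rank one with $C_mP=C_m$ and $C_{-m}P=0$. The product $\mathcal U\cdot(\omega^{-1}P+\omega(I-P))$ then has the same form with $m-1$ in place of $m$. The inverse of the second factor is conjugate to $Z(t)$ in $SU(2)$. This proves the claim.

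Now suppose that $|F(f)-e(g/2)|\le\eta^2$ on $\Lambda$. Then $|F_1(f)|^2\le2\eta^2$, so $\|\mathcal U(f)-Z(g)\|\le2\eta$. In the product $\mathcal U(f)$, replace each $Z(f)$ by a word of length $\ell$ that approximates it within $\eta'$ up to sign. We obtain a word of length $2n\ell$ within $2\eta+2n\eta'$ of $Z(g)$. So $g$ is cheap if $f$ is cheap and, for every tolerance, such an $F$ exists with $n=\operatorname{poly}(L)$.

For (R2), the $r$-th derivative of $e(\varphi/2)$ is at most $(CH)^rr!^2$, where we may assume $H\ge1$. Its Fourier coefficients are therefore at most $C\exp(-c\sqrt{|l|/H})$. A partial sum of degree $\operatorname{poly}(L)$ is within $\eta^2/2$. Dividing it by $1+\eta^2/2$ gives the required $F$.

For (R3), let $g_b$ be the desired value at $f\equiv b/p$. Take
$$
F(t)=\sum_{b=0}^{p-1}e(g_b/2)\,\Big|\frac1p\sum_{l=0}^{p-1}e\big(l(t-b/p)\big)\Big|^2 .
$$
The $p$ nonnegative kernels in this sum add up to one, so $|F|\le1$. Moreover $F(b/p)=e(g_b/2)$, and $F$ has degree less than $p$. ∎

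## Appendix B. Proof of Lemma 3.2

The construction is a smooth version of carry look-ahead. Like Kitaev's phase estimation [14], it reads a number from its dyadic multiples.

Fix three Gevrey functions of order two with values in $[0,1]$:

- a step $\Theta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- a $1$-periodic $g$, equal to $0$ on $[-\frac18,\frac18]$ and to $1$ on $[\frac14,\frac34]$;
- a $1$-periodic $h$, equal to $0$ on $[\frac18,\frac14]$ and to $1$ on $[\frac12,1]$.

Define
$$
p_j=h(2^jx)+\sum_{0\le i<j}g(2^ix),\qquad Y=\Theta\Big(\sum_{j=0}^m\big(1-\Theta(p_j)\big)\Big).
$$
We evaluate $Y$ in three ranges.

If $2^{-m}\le x\le\frac14$, take the least $j\ge0$ with $2^jx\ge\frac18$. Then $j\le m$ and $p_j=0$, so $Y=1$.

If $\frac14\le x\le\frac12$, then $g(x)=1$ and $p_j\ge1$ for all $j\ge1$. So $Y=\Theta(1-\Theta(h(x)))$.

If $\frac12\le x\le1$, put $y=x-1$. For each $j$, either $2^jy\in[-\frac12,0]$, or $2^iy\in[-\frac12,-\frac14]$ for some $i<j$. In both cases $p_j\ge1$, so $Y=0$.

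It follows that $x+Y=\varphi_0(x)$, where $\varphi_0$ is the $1$-periodic function given by
$$
\varphi_0(t)=t+1\ \text{ on }(0,\tfrac14],\qquad\varphi_0(t)=t+\Theta\big(1-\Theta(h(t))\big)\ \text{ on }[\tfrac18,1].
$$
The two formulas agree on their overlap, and $\varphi_0(t)=t$ near $t=1$. So $\varphi_0$ is a fixed periodic Gevrey function of order two. By (R2), $\alpha\varphi_0(x)$ is cheap for $|\alpha|\le1$.

It remains to show that $\alpha Y$ is cheap. Put $H=m+3$, and let $\varphi$ be the periodic extension of $\Theta(Ht)\Theta(H-Ht)$ from $[0,1]$. It satisfies the hypothesis of (R2) with $CH$ in place of $H$. Moreover $\Theta(s)=\varphi(s/H)$ for $0\le s\le m+1$, and all arguments of $\Theta$ in the definition of $Y$ lie in this range.

Alternating (R2) and (R1), we find that the following are cheap, in this order:
$$
\frac{g(2^ix)}H\ \text{and}\ \frac{h(2^jx)}H,\qquad\frac{p_j}H,\qquad\frac{\Theta(p_j)}H,\qquad\frac1H\sum_j\big(1-\Theta(p_j)\big),\qquad\alpha Y .
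$$
Hence $\alpha x=\alpha\varphi_0(x)-\alpha Y$ is cheap. ∎

## References

1. D. A. Barrington, *Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹*, J. Comput. System Sci. 38 (1989).
2. P. W. Beame, S. A. Cook and H. J. Hoover, *Log depth circuits for division and related problems*, SIAM J. Comput. 15 (1986).
3. M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput. 21 (1992).
4. M. V. Berry and S. Klein, *Integer, fractional and fractal Talbot effects*, J. Modern Opt. 43 (1996).
5. G. Beylkin, R. Coifman and V. Rokhlin, *Fast wavelet transforms and numerical algorithms I*, Comm. Pure Appl. Math. 44 (1991).
6. T. A. Bubba, M. Galinier, M. Lassas, M. Prato, L. Ratti and S. Siltanen, *Deep neural networks for inverse problems with pseudodifferential operators: an application to limited-angle tomography*, arXiv:2006.01620.
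7. T. A. Bubba, L. Ratti and A. Sebastiani, *Revisiting ΨDONet: microlocally inspired filters for incomplete-data tomographic reconstructions*, arXiv:2501.18219.
8. E. J. Candès, L. Demanet and L. Ying, *A fast butterfly algorithm for the computation of Fourier integral operators*, Multiscale Model. Simul. 7 (2009).
9. R. DeVore, R. Howard and C. Micchelli, *Optimal nonlinear approximation*, Manuscripta Math. 63 (1989).
10. Y. Fan, C. Orozco Bohorquez and L. Ying, *BCR-Net: a neural network based on the nonstandard wavelet form*, J. Comput. Phys. 384 (2019).
11. J. Haah, *Product decomposition of periodic functions in quantum signal processing*, Quantum 3 (2019).
12. L. Hörmander, *Fourier integral operators I*, Acta Math. 127 (1971).
13. Y. Khoo and L. Ying, *SwitchNet: a neural network model for forward and inverse scattering problems*, SIAM J. Sci. Comput. 41 (2019).
14. A. Yu. Kitaev, *Quantum measurements and the Abelian stabilizer problem*, arXiv:quant-ph/9511026.
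15. H. Komatsu, *The implicit function theorem for ultradifferentiable mappings*, Proc. Japan Acad. Ser. A 55 (1979).
16. K. Kothari, M. de Hoop and I. Dokmanić, *Learning the geometry of wave-based imaging*, arXiv:2006.05854.
17. Y. Li, X. Cheng and J. Lu, *Butterfly-Net: optimal function representation based on convolutional neural networks*, Commun. Comput. Phys. 28 (2020).
18. M. Lubasch, Y. Kikuchi, L. Wright and C. Mc Keever, *Quantum circuits for partial differential equations in Fourier space*, arXiv:2505.16895.
19. E. Michielssen and A. Boag, *A multilevel matrix decomposition algorithm for analyzing scattering from large structures*, IEEE Trans. Antennas Propag. 44 (1996).
20. G. L. R. N'guessan and B. J. Kim, *MiNO: cotangent-bundle propagator learning for PDEs*, arXiv:2608.15187.
21. L. Rodino, *Linear Partial Differential Operators in Gevrey Spaces*, World Scientific, 1993.
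22. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
23. C. D. Thompson, *Area-time complexity for VLSI*, Proc. 11th ACM STOC, 1979.
24. P. P. Vaidyanathan and P.-Q. Hoang, *Lattice structures for optimal design and robust implementation of two-channel perfect-reconstruction QMF banks*, IEEE Trans. Acoust. Speech Signal Process. 36 (1988).
25. F. Yu and V. Koltun, *Multi-scale context aggregation by dilated convolutions*, ICLR, 2016.
26. D.-X. Zhou, *Universality of deep convolutional neural networks*, Appl. Comput. Harmon. Anal. 48 (2020).
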